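# Learning against opponents with bounded memory under imperfect monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Powers and Shoham gave an algorithm for two-player repeated games that achieves an $\epsilon$-best response against opponents with bounded memory, guarantees the security value, and performs well in self-play. It requires perfect observation of the opponent's actions. We replace this requirement by arbitrary finite signals with a known distribution. The target opponents remember the last $k$ outcomes and give every action probability at least $\lambda$. We show that one algorithm, given neither $k$ nor $\lambda$, meets all three criteria whenever the players' payoffs can be estimated from their signals. Its training period is exponential in $k$ if each of the agent's actions statistically identifies the opponent's mixed action, and doubly exponential otherwise. In every game whose security value is below its largest payoff, both growth rates are necessary for small $\lambda$ and small error, and no training period suffices if the agent's payoffs cannot be estimated. In the doubly exponential case the optimal period is $\exp(|A|^{(1+o(1))k})$, where $A$ is the set of outcomes and the $o(1)$ vanishes as $k\to\infty$ and then $\lambda\to0$.

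## 1 Introduction

Criteria for multi-agent learning, such as those of [Bowling and Veloso, 2002], first concentrated on stationary opponents. [Powers and Shoham, 2005a] made the class of opponents a parameter and asked for three guarantees, each with probability at least $1-\delta$ after a training period:

**Targeted Optimality:** *If the opponent belongs to the target class, the agent's average payoff is at least the best response value minus $\epsilon$.*

**Compatibility:** *If both players use the algorithm, each earns at least its payoff in some Nash equilibrium that no other equilibrium Pareto dominates, minus $\epsilon$.*

**Safety:** *Whatever the opponent does, the agent's average payoff is at least its security value minus $\epsilon$.*

The main theorem of [Powers and Shoham, 2005b] obtains these guarantees for opponents with memory $k$ that either give every action probability at least $\lambda$ or react only to the agent's actions. Later work allows several opponents [Vu *et al.*, 2006], allows an unknown memory length below a known bound [Chakraborty and Stone, 2014], and gives regret bounds together with a non-exploitability guarantee [DiGiovanni and Tewari, 2022]. All of these algorithms observe the other players' actions, a limitation that Powers and Shoham list explicitly.

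Learning from signals has been studied separately as partial monitoring [Rustichini, 1999; Piccolboni and Schindelhauer, 2001], where finite games have been classified by their regret [Bartók *et al.*, 2014; Lattimore and Szepesvári, 2019]. That regret ignores how the opponent would have reacted to different play. [Arora *et al.*, 2012] account for such reactions under bandit feedback, but their adversary remembers only the learner's actions.

An opponent that also remembers its own unobserved actions defines a partially observable Markov decision process (POMDP). With observed rewards, connected POMDPs can be learned in the limit [Even-Dar *et al.*, 2005]. In episodic problems, polynomial bounds are known under conditions that make the state statistically visible [Jin *et al.*, 2020; Liu *et al.*, 2022; Arora, 2026], and specially constructed POMDPs need exponentially many episodes [Krishnamurthy *et al.*, 2016]. These results do not say, for a given game and given signals, whether the three criteria can be met or how long training must take.

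To see that the answer is delicate, consider the games in Figure 1, and suppose that each player sees only its own payoff. In game (b) the payoff identifies the other player's action, so Powers and Shoham's theorem applies. In game (a) a player who chooses *Hare* learns nothing in that round. We show that this single tie raises the optimal training period from $\exp(\Theta(k))$ to $\exp(4^{(1+o(1))k})$, as $k\to\infty$ and then $\lambda\to0$.

| (a) | *Stag* | *Hare* |
|---|---|---|
| *Stag* | 4, 4 | 0, 3 |
| *Hare* | 3, 0 | 3, 3 |

| (b) | *Stag* | *Hare* |
|---|---|---|
| *Stag* | 4, 4 | 0, 3 |
| *Hare* | 3, 0 | 2, 2 |

Figure 1: Two Stag Hunt games, before rescaling payoffs to $[0,1]$.

We give the answer for every finite signal structure. Theorem 1 extends Powers and Shoham's theorem to all signals from which payoffs can be estimated. Theorems 2 and 3 give lower bounds in every game whose security value is below its largest payoff. For such games, and for sufficiently small fixed $\epsilon,\delta,\lambda$, the optimal training period grows with $k$ as follows.

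| The agent's signals | Training period |
|---|---|
| Every action identifies the opponent's mixed action | $\exp(\Theta(k))$ |
| Some action does not, but payoffs can be estimated | $\exp(\exp(\Theta(k)))$ |
| Payoffs cannot be estimated | none suffices |

In the second case we also determine the base of the inner exponential as $\lambda\to0$.

## 2 Environment

Two players repeatedly play a known finite game and care about average payoff. The agent has $\alpha\ge2$ actions $A_1$, the opponent has $\beta\ge2$ actions $A_2$, and $A=A_1\times A_2$. Payoffs lie in $[0,1]$. We write $R$ for the agent's payoff, $v$ for its security value, and $\bar R=R(a^+,b^+)$ for its largest payoff. The game is *nontrivial* if $v<\bar R$. In a trivial game the maximin strategy is a best response to everything.

After outcome $(a,b)$ the agent receives a signal $z$ from a finite set, with known probability $S(z\mid a,b)$, independently of the past. It sees only its own actions and signals. The other player has a known signal distribution of its own, which it uses in self-play. An arbitrary opponent may see all past actions and signals, but not the agent's private randomization.

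Two properties of the signals will matter. The agent's payoffs are **identifiable** if every vector $R(a,\cdot)$ lies in the span of the vectors $S(z\mid a',\cdot)$. Equivalently, there are numbers $\psi_a(a',z)$ with

$$\frac1\alpha\sum_{a',z}S(z\mid a',b)\,\psi_a(a',z)=R(a,b)\quad\text{for all }a,b. \tag{1}$$

This condition and estimator come from [Piccolboni and Schindelhauer, 2001]. The condition holds in particular when the agent sees its payoffs.

An action $a$ is **revealing** if, under $a$, distinct mixed actions of the opponent give distinct signal distributions. This is a full rank condition as in [Fudenberg *et al.*, 1994]. Equivalently, there are numbers $\phi_b(a,z)$ with

$$\sum_z S(z\mid a,b')\,\phi_b(a,z)=\mathbf 1[b=b']\quad\text{for all }b,b'. \tag{2}$$

If the agent's signals depend on the opponent's action at all, fix $a^\circ,z^\circ,b',b''$ with
$$\Delta=S(z^\circ\mid a^\circ,b')-S(z^\circ\mid a^\circ,b'')>0.$$
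Let $\Lambda$ be an upper bound on $|A|$, on $1/\Delta$, on all $|\psi|$, and, when every action is revealing, on all $|\phi|$. In self-play it bounds these quantities for both players. Under perfect monitoring we can take $\Lambda=|A|$.

A criterion holds *after training period $T$* if, with probability at least $1-\delta$, the average payoff over rounds $1,\dots,t$ satisfies it for every $t\ge T$.

We use the Azuma–Hoeffding inequality [Hoeffding, 1963; Azuma, 1967] in its maximal form. If each of $N$ martingale differences lies, given the past, in an interval of length $l$, then some partial sum reaches $x>0$ with probability at most $\exp(-2x^2/(Nl^2))$.

## 3 Adaptive Opponents

A conditional strategy with memory $k\ge1$ is a map $F$ from *windows* $s\in A^k$, the last $k$ outcomes, to mixed actions. It starts from a default window. For $\lambda<1$, let $\mathcal M(k,\lambda)$ consist of those that always give every action probability at least $\lambda$. Following the convention of [Powers and Shoham, 2005b], let $\mathcal M(k,1)$ consist of those that depend only on the agent's actions, with no lower bound on probabilities. In both cases put
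$$H=k\lambda^{-k}.$$

The best response value $g(F)$ is the supremum of the limiting (limsup) expected average payoff against $F$. The supremum is over strategies that may be tailored to $F$ but use only the agent's own actions and signals.

A *plan* is a strategy for a fixed number of rounds that uses only what the agent sees during those rounds. The agent cannot see the window, so it needs plans that work from every window. The next lemma provides them, by a minorization argument in the spirit of [Platzman, 1980].

**Lemma 1** *For every $F\in\mathcal M(k,\lambda)$ and every $n$, some pure $n$-round plan has expected total payoff at least $n\,g(F)-H$ from every starting window. If $\lambda=1$, it can be taken to be a fixed action sequence.*

*Proof.* Let $W$ be the largest expected total payoff of any $n$-round plan from any window, attained by a pure plan $\pi$ from a window $s^*$. After any history, any strategy earns at most $W$ in expectation over the next $n$ rounds. Hence $n\,g(F)\le W$. If $n\le k$ then $W\le H$ and we are done, so let $n>k$.

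If $\lambda=1$, the relevant part of the window is determined by the agent's actions, so we can take $\pi$ to be an action sequence. Its expected payoffs after round $k$ do not depend on the starting window, so it earns at least $W-k$ from every window.

If $\lambda<1$, let $\omega$ list the outcomes and signals of the first $k$ rounds under $\pi$. For any starting window $s$ we have $P_{s^*}(\omega)\ge\lambda^kP_s(\omega)$, because only the opponent's $k$ action probabilities differ. The expected total payoff $f(\omega)$ given $\omega$ does not depend on the starting window, and $f\le k+W$. Therefore
$$k=E_{s^*}[k+W-f]\ \ge\ \lambda^kE_s[k+W-f],$$
which gives $E_sf\ge W-H$. ∎

## 4 An Auditing Algorithm

Our algorithm, Auditor, is shown in Figure 2. It runs in epochs $j=2,3,\dots$. In each epoch it lists *offers*, each consisting of a $j$-round plan and a *promise* $q$ of average payoff. It follows the first offer until the evidence shows that the promise is not being kept. Reviewing play statistically is an idea of [Radner, 1985], and following optimistic candidates until they fail is used in [Azar *et al.*, 2013].

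```
for epoch j = 2, 3, ...
  Run the handshake for 4j^3 rounds
  Play uniformly at random for j^8 trials of j+1 rounds
  if the handshake was accepted
    Set list = (cooperate, maximin)
  else
    Set list = (model offers promising more than v,
                highest promise first; then maximin)
  for j^9 blocks of j rounds
    Follow the first offer on list,
      auditing with probability 1/j
    if it is not maximin AND its deficit exceeds j^7
      Remove it from list
```

Figure 2: The Auditor algorithm

**The handshake.** To recognize self-play we use a secret handshake [Robson, 1990] that lasts too long for a target opponent to time. Each player listens in turn for $2j^3$ rounds, the row player first. The listener plays its $a^\circ$. The speaker plays the listener's $b'$ for $j^3$ rounds and then its $b''$ for $j^3$ rounds. The listener accepts if it sees $z^\circ$ at least $\Delta j^3/2$ more times in the first half than in the second. A listener whose signals never depend on the other player's action always accepts, and the actions during its turn are arbitrary.

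**Maximin and cooperation.** The maximin offer plays a maximin mixed action and promises $v$.

For cooperation, fix in advance a feasible payoff pair $(u_1,u_2)$ that weakly dominates the payoffs of an undominated Nash equilibrium. It can be chosen Pareto efficient, and each $u_i$ is at least player $i$'s security value. By rounding a distribution on $A$, we obtain a schedule of $j$ outcomes that gives each player an average of at least $u_i-|A|/j$. The cooperative offer plays the agent's part of this schedule and promises $u_i-2\Lambda/j$.

**Model offers.** A model predicts the expected total payoff of each plan from each window. Given a model and a length $n$, choose the pure $n$-round plan whose prediction from the worst window is largest, and call that prediction $V$. The resulting offer repeats this plan for $j$ rounds and promises $(V-2)/n$. There are three kinds of models.

1. *Grid models.* For each pair $(\ell,n)$ with $(\ell n)^2(2\beta n^2)^{\beta|A|^\ell}\le j$, use length $n$ with every memory-$\ell$ strategy whose probabilities are multiples of $1/(\beta n^2)$.

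2. *Estimated strategies*, used when every action is revealing, with $n=j$ and each $\ell\le j$. Let $(a_i,z_i)_{i\le\ell+1}$ be the agent's last $\ell+1$ actions and signals in a trial. For a window $s=(\bar a_i,\bar b_i)_{i\le\ell}$ put
$$Z(s,b)=\phi_b(a_{\ell+1},z_{\ell+1})\prod_{i\le\ell}\mathbf 1[a_i=\bar a_i]\,\phi_{\bar b_i}(a_i,z_i).$$
The model plays $b$ at $s$ with probability proportional to the positive part of the average of $Z(s,b)$ over the trials. If all these positive parts vanish, it plays uniformly.

3. *Estimated payoff tables*, with $n=j$ and each $\ell\le j$. For $s\in A_1^\ell$, estimate the payoff of action $a$ after $s$ by averaging $\psi_a(a_{\ell+1},z_{\ell+1})$ over the trials with $(a_1,\dots,a_\ell)=s$. Clip the result to $[0,1]$, and use $0$ if there is no such trial. For these models the plans are action sequences.

There are at most $j\sum_{\ell,n}(\ell n)^{-2}<3j$ grid models, so the list has at most $6j$ offers.

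**Audits.** Each block is audited with probability $1/j$. In an audited block the agent chooses one of the $j$ rounds uniformly at random and follows its plan until then. In that round it replaces the planned action $a$ by a uniformly random $a'$, sees a signal $z$, and sets $X=j\,\psi_a(a',z)$. It plays a fixed action for the rest of the block. In an unaudited block, $X=0$. The *deficit* of an offer is the sum of $q-X$ over the blocks in which it has been used.

**Theorem 1** *Suppose the agent's payoffs are identifiable. There is an absolute constant $c$ such that the following hold for all $\epsilon,\delta\in(0,1/2)$, where $T_0=(\Lambda\epsilon^{-1}\ln(1/\delta))^c$.*

*(a) Auditor satisfies Safety after training period $T_0$. If both players' payoffs are identifiable, it also satisfies Compatibility after $T_0$.*

*(b) For every $k$ and $\lambda$, it satisfies Targeted Optimality against $\mathcal M(k,\lambda)$ after $T_0\,(\Lambda H/\epsilon)^{c\beta|A|^k}$.*

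*(c) If every action of the agent is revealing, or if $\lambda=1$, then $T_0\,(\Lambda/\lambda)^{ck}$ suffices in (b).*

Auditor is not given $k,\lambda,\epsilon$ or $\delta$. Under perfect monitoring, (a) and (c) give the three guarantees of [Powers and Shoham, 2005b], with a training period polynomial in $(|A|/\lambda)^k$, $1/\epsilon$ and $\ln(1/\delta)$.

The proof uses three lemmas. Let $U$ be the expected average payoff in a block, given everything before it, if the agent were to follow the current plan without an audit. The offer is *honest* in that block if $U\ge q$.

**Lemma 2** *Against any opponent, the following hold in epoch $j\ge3\Lambda$ except with probability $3e^{-j}$. No offer is removed if it has been honest whenever used. The average payoff in the epoch is at least the smallest promise used, minus $22/j$.*

*Proof.* In an audited block, the play up to and including the opponent's move in the chosen round has the same law as under the plan. By (1), $E[X\mid\text{past}]=U$. Also $|X|\le\Lambda j$. So all partial sums of $X-U$ are at most $j^7/2$ in absolute value, except with probability $2\exp(-j^3/(8\Lambda^2))\le2e^{-j}$.

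Assume this event. Then $|\sum(X-U)|\le j^7$ over every interval of blocks. An offer that has always been honest therefore has deficit at most $j^7$, and is not removed.

For an offer other than maximin, the final deficit is at most $j^7+1+\Lambda j$. The sum of $q-U$ over its blocks is thus at most $3j^7$. Maximin is always honest. Summing over at most $6j$ offers, $\sum(q-U)\le18j^8$ over all $j^9$ blocks.

The realized average payoff in a block has conditional mean at least $U-1/j$. The sum of these realized averages falls more than $j^7$ below the sum of their conditional means with probability at most $e^{-j}$. So the blocks average at least the smallest promise used minus $20/j$. The handshake and trials occupy at most a fraction $2/j$ of the epoch. ∎

**Lemma 3** *In self-play, both players accept in epoch $j\ge2\Lambda$ except with probability $2e^{-j}$. If the agent's signals depend on the opponent's action, then against $F\in\mathcal M(k,\lambda)$ it rejects in epoch $j\ge16\Lambda H$ except with probability $e^{-j}$.*

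*Proof.* Let $D$ be the difference between the listener's two counts. In self-play, $D$ is a sum of $2j^3$ independent terms with total mean $\Delta j^3$. The listener rejects with probability at most $\exp(-\Delta^2j^3/4)\le e^{-j}$.

Against $F$, the listener's action is constant. Couple two plays that start from different windows. If $\lambda<1$, the opponent can make the same move in both with probability at least $\lambda$ per round, so the windows merge within any $k$ rounds with probability at least $\lambda^k$. If $\lambda=1$, the plays can be made to agree after $k$ rounds. In both cases they differ for at most $H$ rounds in expectation.

It follows that $|ED|\le H\le\Delta j^3/4$, and that the Doob martingale of $D$ has increments of absolute value at most $1+H\le2H$. Acceptance has probability at most $\exp(-\Delta^2j^3/(256H^2))\le e^{-j}$. ∎

**Lemma 4** *Let $F\in\mathcal M(k,\lambda)$. Some model offer in epoch $j$ is always honest and promises at least $g(F)-(H+3)/n$ in each of the following cases.*

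*(i) With certainty, if $(kn)^2(2\beta n^2)^{\beta|A|^k}\le j$.*

*(ii) With $n=j$ and except with probability $je^{-j}$, if $j\ge(\Lambda/\lambda)^{6k}$ and either every action is revealing or $\lambda=1$.*

*Proof.* Call a model *accurate* if all its $n$-round predictions are within $1$ of the truth. For an accurate model, Lemma 1 gives $V\ge n\,g(F)-H-1$, which is the claimed bound on the promise. Each complete repetition of its plan earns at least $V-1$ in expectation, from any window. An incomplete repetition occurs only for grid models, where it costs at most $n/j\le1/n$ in the average. So the offer is honest.

A memory-$k$ strategy within total variation distance $n^{-2}$ of $F$ at every window is accurate, since the two plays can be coupled to differ with probability at most $1/n$. Rounding $F$ to the grid proves (i).

For (ii), suppose first that $\lambda<1$ and every action is revealing, and take $\ell=k$. Let $I(s)$ indicate that the window before the last round of a trial is $s$, and let $N(s)$ be its average over the trials. Given the earlier trials, $I(s)=1$ with probability at least $\mu=(\lambda/\alpha)^k$. Hence $N(s)\ge\mu/2$ except with probability $e^{-j}$.

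Neither player reacts to signals during a trial, so its signals are independent given its actions. By (2), the variables $Z(s,b)-I(s)F(b\mid s)$ form a martingale difference sequence across trials. They lie in an interval of length $3\Lambda^{k+1}$. Their average is therefore at most $j^{-3}$ in absolute value, except with probability $2\exp(-2j^2/(9\Lambda^{2k+2}))\le2e^{-j}$.

A union bound over $s$ and $b$ costs at most $je^{-j}$. After taking positive parts and normalizing, the total variation error at $s$ is at most $\beta j^{-3}/N(s)\le j^{-2}$. The model is accurate.

If $\lambda=1$, let $I(s)$ refer to the agent's actions only, so that $\mu=\alpha^{-k}$. By (1), the same argument applies to $I(s)\,[\psi_a(a_{k+1},z_{k+1})-R(a,F(s))]$. Every table entry has error at most $j^{-3}/N(s)\le j^{-2}$, so this model is accurate too. ∎

*Proof of Theorem 1.* We first bound the average payoff in a single large epoch.

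Every promise used is at least $v-2\Lambda/j$. By Lemma 2, the epoch averages at least $v-(2\Lambda+22)/j$ against any opponent.

In self-play, both players accept by Lemma 3. While both use the cooperative offer, it is honest for each, since the partner audits with probability only $1/j$. By Lemma 2, neither can be the first to remove it. So player $i$ averages at least $u_i-(2\Lambda+22)/j$.

Now let $F\in\mathcal M(k,\lambda)$. If the agent's signals never depend on the opponent's action, then by (1) neither do its payoffs. In that case $g(F)=v$ and Safety suffices. Otherwise the agent rejects by Lemma 3. The offer of Lemma 4 either promises at most $v$, or is on the list and is never removed. In both cases every promise used is at least $g(F)-(H+3)/n$. For (b) take $n=\lceil4(H+3)/\epsilon\rceil$, and for (c) take $n=j$.

Thus, for each assertion, there is a $j_0$ such that every epoch $j\ge j_0$ comes within $\epsilon/2$ of the target except with probability $O(je^{-j})$. We can take $j_0$ polynomial in $\Lambda/\epsilon$ for (a), at most $(\Lambda H/\epsilon)^{O(\beta|A|^k)}$ for (b), and polynomial in $(\Lambda/\lambda)^k/\epsilon$ for (c). Increasing $j_0$ by $O(\ln(1/\delta))$ makes the failure probabilities sum to at most $\delta$.

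Epoch $j$ lasts between $j^{10}$ and $3j^{10}$ rounds. At any time in epoch $J$, the epochs before $j_0$ and the unfinished epoch make up a fraction $O(j_0/J)$ of all rounds so far. This is at most $\epsilon/2$ after $O((j_0/\epsilon)^{11})$ rounds. ∎

## 5 Hardness Results

The lower bounds concern Targeted Optimality alone, and they allow the agent to know $k$ and $\lambda$. Let $y^\circ$ be a minimax mixed action, so that $R(a,y^\circ)\le v$ for all $a$. To *tremble around* a mixed action $y$ is to play each $b$ with probability $(1-\beta\lambda)y(b)+\lambda$. This changes expected payoffs by at most $\beta\lambda$.

**Theorem 2** *Suppose the game is nontrivial and the agent's payoffs are not identifiable. There are $k$, $\lambda_0>0$, $\epsilon_0>0$ and two opponents in $\mathcal M(k,\lambda_0)\cap\mathcal M(k,1)$ with the following property. For every strategy of the agent and every sufficiently large $t$, the expected average payoff at time $t$ against one of them is at least $\epsilon_0$ below the best response value.*

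*Proof.* There are a vector $d\in\mathbb R^{A_2}$ orthogonal to every $S(z\mid a,\cdot)$ and an action $a^\dagger$ with $\gamma=R(a^\dagger,\cdot)\cdot d>0$. Summing over $z$ shows that $\sum_bd_b=0$.

Choose $a'\ne a^+$ such that $a^\dagger\in\{a',a^+\}$. For $N\ge5$ consider the words
$$\omega=a'a'(a^+)^{N-2},\qquad\omega'=a'a^+a'(a^+)^{N-3}.$$
Call a string of $k>N$ actions *good* if it occurs in the periodic repetition of one of them. There are $2N$ good strings. Let $F$ tremble around $b^+$ when the agent's last $k$ actions are good, and around $y^\circ$ otherwise.

The agent's play is a walk in the graph whose vertices are strings of $k$ actions. The edge for action $a$ at $s$ has weight $R(a,F(s))$. The words $\omega,\omega'$ give two disjoint cycles with the same mean weight $g_0\ge\bar R-\beta\lambda-2/N$.

If two good strings occur at most $k-N$ steps apart, they overlap in a full period, so the walk follows one of these cycles between them. Any other simple cycle therefore has no good vertex or has length greater than $k-N$. Its mean is at most $v+\beta\lambda+2N/(k-N)$. Choose $N$ large, $\lambda$ small, and then $k$ large, so that this is below $g_0$. Decomposing a walk into simple cycles and a path shows that every strategy earns at most $tg_0+\alpha^k$ in expectation in $t$ rounds against $F$.

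Scale $d$ so that its entries are at most $\lambda/2$ in absolute value. Choose a vertex $s$ of the $\omega$-cycle at which that cycle plays $a^\dagger$. Let $F_\pm$ equal $F$, with the same default window, except that $F_\pm(s)=F(s)\pm d$. Following $\omega$ gives $g(F_+)\ge g_0+\gamma/N$. Following $\omega'$ gives $g(F_-)\ge g_0$.

The agent's actions and signals have the same law against $F$, $F_+$ and $F_-$. By linearity, its expected average payoffs against $F_+$ and $F_-$ sum to at most $2g_0+2\alpha^k/t$. Take $\lambda_0=\lambda/2$ and $\epsilon_0=\gamma/(3N)$. ∎

When learning is possible, the next theorem shows how long the agent can be held near its security value by an opponent that would concede nearly the largest payoff.

**Theorem 3** *Let the game be nontrivial and $\epsilon\in(0,1)$.*

*(a) There is $\lambda>0$ such that, for all large $k$ and every strategy of the agent, some $F\in\mathcal M(k,\lambda)\cap\mathcal M(k,1)$ has $g(F)\ge\bar R-\epsilon$, while the agent's expected average payoff is at most $v+\epsilon$ at every time $t\le2^{\epsilon k/8}$.*

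*(b) Suppose some action of the agent is not revealing. For every $\theta\in(1,|A|)$ there is $\lambda>0$ such that the same conclusion holds for some $F\in\mathcal M(k,\lambda)$ and all $t\le\exp(\theta^k)$.*

Name two of the agent's actions $0$ and $1$.

*Proof of (a).* This makes precise a remark of [Powers and Shoham, 2005b]. Take $\beta\lambda\le\epsilon/2$, $m=\lfloor\epsilon k/4\rfloor$ and a password $w\in\{0,1\}^m$. The opponent starts from a constant window. It trembles around $b^+$ if $w$ occurs among the agent's last $k$ actions, and around $y^\circ$ otherwise.

Repeating $w(a^+)^{k-2m}$ earns at least $\bar R-\beta\lambda-m/(k-m)\ge\bar R-\epsilon$. Until $w$ occurs, the play does not depend on $w$, and at most $T+1$ passwords occur by time $T$. For $T=\lfloor2^{\epsilon k/8}\rfloor$, some $w$ therefore occurs by time $T$ with probability at most $(T+1)2^{-m}=o(1)$. ∎

The rest of this section proves (b). We embed in the given game a hidden combination lock of the kind used by [Krishnamurthy *et al.*, 2016], with nearly $|A|^k$ steps. Two other ingredients have precedents: de Bruijn sequences in bounded recall games [Lehrer, 1988], and opponents that store information in their own actions [Liu *et al.*, 2026].

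There are two obstacles. Trembles send the opponent into every window, so they might let the agent test parts of the combination separately. The agent may also have revealing actions with which to look inside the lock. We make every jump of the lock's counter erase its contents, and we split each hidden bit into two shares so that a look shows nothing.

### Hidden bits

Let $a^*$ be an action that is not revealing. Take two distinct mixed actions with the same signal law under $a^*$, and normalize the positive and negative parts of their difference. This gives mixed actions $y^+,y^-$ with disjoint supports and the same signal law under $a^*$.

Put $\chi(b)=\pm1$ on these supports and $\chi(b)=0$ elsewhere. Let $y^0$ be uniform on the remaining actions, or $(y^++y^-)/2$ if there are none. For small $\eta>0$ define the fully mixed actions
$$Y^{\pm1}=(1-2\eta)y^\pm+\eta y^\mp+\eta y^0,\qquad Y^0=\tfrac12(Y^{+1}+Y^{-1}).$$

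### Parameters

Choose the following constants in order.

- Take $K\ge24/\epsilon$, and an integer $r$ with $K2^{-r}\le\epsilon/4$.
- Take an integer $h$ with $\kappa:=(2r+8)/h\le\epsilon/4$ and
$$\frac{h\,(h\ln|A|-2\ln(2h\beta))}{(h+3)(h+2r+8)}>\ln\theta. \tag{3}$$
- Take $\eta>0$ with $4\sqrt{3\eta}\le|A|^{-h^2}$.
- Take $\lambda>0$ below every entry of $Y^{\pm1}$, with $\beta\lambda\le\min\{\epsilon/4,\ 2^{-(h+2r+9)}|A|^{-h^2}\}$.

Put $m=\lfloor k/((h+3)(h+2r+8))\rfloor$ and $n=(h+2r+7)m+3$. Then $(h+3)n\le k$ for $m\ge3$. All $o(1)$ terms below refer to $k\to\infty$ and are uniform in $t$ and in the agent's strategy.

### The counter

A greedy choice [Gilbert, 1952] gives a code in $A_2^{hm}$ with minimum distance greater than $2m$ and at least
$$\beta^{hm}\Big/\left[\binom{hm}{2m}\beta^{2m}\right]\ \ge\ \beta^{hm}(eh\beta/2)^{-2m}$$
words. For large $m$, at least half the words in $A_1^{hm}$ avoid the string $0^m$. Let $\Sigma$ be the set of pairs consisting of such a word and a codeword. Then $|\Sigma|\ge(|A|^h/(2h\beta)^2)^m$. Put $L=|\Sigma|^h$. By (3),
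$$L/\theta^k\to\infty,\qquad L\le|A|^{h^2m}. \tag{4}$$

By [de Bruijn, 1946], there is a sequence $c_1,\dots,c_L$ in $\Sigma$ in which no string of $h$ consecutive symbols occurs twice. Set $c_i=\bot$ for $i\le0$. The tuples $(c_{i-h+1},\dots,c_i)$ for $0\le i\le L$ are then all distinct. Finally put $M=mL$ and $p=1/M$.

### Segments

A round is a *cut* if the agent's last $m+2$ actions spell the marker $10^m1$. A *segment* runs from just after one cut through the next. In the default window the agent's actions are $1\cdots10^m1$, so the first round begins a segment.

The first $n$ rounds of a segment are divided into the following fields, in this order:

| data | mode | secret | key | tail |
|---|---|---|---|---|
| $hm$ | $6m$ | $2rm$ | $1$ | $m+2$ |

A segment is *well formed* if it lasts exactly $n$ rounds and the agent plays $a^*$ throughout the secret field. Its *key* is the agent's action in the key field.

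At the start of a segment the opponent selects an *order* and a *seed* $\sigma\in\{-1,0,1\}^r$. The order is *wait*, *ready*, *pay*, or *test $c_i$*. To *write* a word is to tremble around its letters in turn. The opponent plays as follows.

- In the data field it trembles around $b^+$ under *pay*, writes the codeword of $c_i$ under *test $c_i$*, and otherwise trembles around $y^\circ$.
- In the mode field it writes a two-bit name for the type of order, using two fixed actions and repeating each bit $3m$ times.
- The secret field consists of $r$ groups of $m$ pairs of rounds. A round of this field is *covered* if the agent has played $a^*$ in it and in all earlier rounds of the field. Suppose the first round of a pair in group $i$ was covered and the opponent played $b$ in it. Then in the second round it plays $Y^{\sigma_i\chi(b)}$. In all other rounds of the field it plays $Y^0$.
- In all remaining rounds, including any after the $n$th, it trembles around $y^\circ$.

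From a well-formed segment the opponent reads three things.

- The *mode* is the nearest name to what it played in the mode field.
- The *symbol* is $\bot$ unless the mode is *test*. In that case it is the pair consisting of the agent's data word and the nearest codeword to the opponent's data word.
- The *secret* is a vector $x\in\{-1,0,1\}^r$. For each pair in group $i$, multiply the two values of $\chi$. Then $x_i$ is the sign of the sum of these products. A tie is broken by the first nonzero product, and $x_i=0$ if all products are zero.

A well-formed segment *slips* if its mode differs from the type of its order, or if an ordered codeword is read incorrectly. A slip requires more than $m$ wrongly written letters. Given the past, it has probability at most $\rho=2^n(\beta\lambda)^m$.

Suppose $\sigma_i\ne0$ and the agent plays $a^*$ throughout the secret field. Each product in group $i$ then differs from $\sigma_i$ with probability at most $3\eta$, independently. So $x_i\ne\sigma_i$ with probability at most $\rho'=2^m(3\eta)^{m/2}$. By (4) and the choice of constants,
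$$L\rho\le2^{-m},\qquad L\rho'\le2^{-m}. \tag{5}$$

A segment is *at stage $i$*, where $1\le i\le L$, if it and the $h$ segments before it are well formed and have symbols $c_{i-h},\dots,c_i$. Since the tuples above are distinct, a segment has at most one stage, and

$$\text{consecutive segments that both have stages have consecutive stages.} \tag{6}$$

### The opponent $F_w$

Fix a password $w\in\{0,1\}^{L-1}$. The next order depends on the segment that has just ended.

| Segment just ended | Next order |
|---|---|
| mode *wait* | *ready* with probability $p$, otherwise *wait* |
| mode *ready* and key $1$ (a *request*) | *test $c_1$* |
| mode *ready* and any other key | *ready* |
| stage $i<L$ | *test $c_{i+1}$* |
| stage $L$ and secret $(1,\dots,1)$ (a *pass*) | *pay* |
| mode *pay* | *wait* with probability $p/K$ (an *exit*), otherwise *pay* |
| any other case, or the start of the game | *wait* |

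The next seed is $0$ unless the segment just ended is at a stage $i<L$ and has key $w_i$. In that case the seed is $(1,\dots,1)$ if $i=1$, and is that segment's secret if $i>1$.

These rules draw orders at random, but a conditional strategy cannot remember a draw. As in [Kuhn, 1953], we let the opponent average its prescribed mixed actions using the posterior probabilities of the orders, given its moves so far in the segment. Later segments depend only on realized actions, so the law of play is unchanged. The resulting strategy uses at most the last $(h+3)n\le k$ outcomes and gives each action probability at least $\lambda$. Thus $F_w\in\mathcal M(k,\lambda)$. We continue to analyze the version with draws.

**Lemma 5** *For large $k$ and every $w$, $g(F_w)\ge\bar R-\epsilon$.*

*Proof.* Consider an agent that plays $a^*$ in every mode and secret field and the marker in every tail. It repeats a cycle of $M+L$ segments. The first $M$ have $a^+$ throughout the data field and key $0$, except that segment $M$ has key $1$. The last $L$ have the agent's words from $c_1,\dots,c_L$ and keys $w_1,\dots,w_{L-1},0$.

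Outside the tails, every maximal run of $0$'s is shorter or longer than $m$. So there are no unintended cuts and all segments are well formed. By (5), the probability that a cycle contains a slip or a misread nonzero seed coordinate is $o(1)$. The estimates below allow for this event.

If the first order of a cycle is *pay*, then all orders through the start of the next cycle are *pay* with probability at least $1-(M+L)p/K-o(1)\ge1-2/K$.

Suppose the first order is not *pay*. No request is made before segment $M$, so by (6) any test in progress ends within $L$ segments. Segments $L+1,\dots,M$ then have orders other than *test*. If segment $L+1$ has order *pay*, that order persists into the next cycle with probability at least $1-2/K$. Otherwise segment $M$ has order *ready* with probability at least
$$1-(1-p)^{M-L-1}-o(1)=1-e^{-1}-o(1).$$
In that event the agent makes a request, goes through stages $1,\dots,L$ with the correct keys, and passes. In either case the next cycle begins with *pay* with probability at least $1/2$.

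So the probability $f_i$ that cycle $i$ does not begin with *pay* satisfies $f_{i+1}\le2/K+f_i/2$, and $\limsup f_i\le4/K$. In the limit, a cycle is spent entirely under *pay* with probability at least $1-6/K$. The rounds outside the data fields form a fraction at most $\kappa$, and the last $L$ segments form a fraction at most $1/m$. Hence
$$g(F_w)\ge\bar R-\beta\lambda-6/K-\kappa-1/m\ge\bar R-\epsilon.\qquad∎$$

### What a learner can see

The *record* of play consists of the orders, the agent's actions and signals, and the opponent's actions, except that in covered rounds it contains only $|\chi(b)|$ in place of $b$. It includes everything the agent sees. It also determines cuts, modes, symbols, stages and keys. Call a random vector *symmetric* if changing the sign of any one coordinate preserves its law.

**Lemma 6** *Given the earlier record and the order, the law of a segment's record does not depend on its seed or on earlier hidden actions. If the seed is symmetric given that information, and the segment turns out to be well formed, then its secret is symmetric given the record through its end.*

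*Proof.* Suppose the agent plays $a^*$ and the opponent plays $Y^\xi$. Since $y^+$ and $y^-$ have the same signal law, the joint law of $|\chi|$ and the signal does not depend on $\xi$. Given these, a nonzero $\chi$ has mean $\xi\tau$, for a constant $\tau$. So the record of the covered rounds has a law independent of the seed. Given that record, the first sign in each pair is zero or uniform. The nonzero products in group $i$ have mean $\sigma_i\tau$, and all the products are independent.

In the first uncovered round of the field, if there is one, the opponent plays either $Y^0$ or $Y^{\sigma_i\chi(b)}$, where $b$ is its hidden action from the previous round. Averaging over the symmetric $\chi(b)$ gives $Y^0$ in the second case too. All later rounds of the field use $Y^0$, and nothing else in the segment depends on the seed or the hidden actions. This proves the first claim.

It follows that conditioning on the segment's record leaves the law of the seed unchanged. Changing the sign of $\sigma_i$ changes, in law, the signs of the products in group $i$ and leaves the other groups alone. Since $x_i$ is an odd function of those products, the second claim follows. ∎

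Let $F_\emptyset$ be the same opponent with every seed set to $0$. It does not depend on $w$. Say that the agent *opens the lock* when it completes $L-1$ consecutive segments at stages $1,\dots,L-1$ with keys $w_1,\dots,w_{L-1}$.

**Lemma 7** *For every strategy of the agent, the record up to the first opening of the lock has the same law against $F_w$ and $F_\emptyset$.*

*Proof.* Call a segment *live* if, for some $1\le i<L$, the $i$ segments before it are at stages $1,\dots,i$ with keys $w_1,\dots,w_i$. We show by induction that a segment that is not live has a symmetric seed, given the earlier record and its order.

This is clear if the rule prescribes the seed $0$. Otherwise the seed is the secret of the preceding segment, which is at some stage $1<i<L$ and has key $w_i$. That segment is not live, since otherwise the present one would be live by (6). Its secret is symmetric by induction and Lemma 6. The present order, *test $c_{i+1}$*, is determined by the earlier record and adds no information. This completes the induction.

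By (6), a segment at stage $L$ is live only if the lock has already been opened. Before that, every segment at stage $L$ has a symmetric secret given the record. The record determines which coordinates of the secret are zero. So the segment passes with conditional probability $2^{-r}$ if no coordinate is zero, and with probability $0$ otherwise. The same is true against $F_\emptyset$.

All other orders are drawn by the same rules from the record, and Lemma 6 gives the same law for each segment given its order. Induction on segments completes the proof. ∎

Let $N_t$ count those rounds up to time $t$ that are among the first $n$ rounds of a segment with order *test* or *pay*.

**Lemma 8** *Against $F_\emptyset$, every strategy has $E N_t/t\le K2^{-r}+o(1)$.*

*Proof.* Count the segments completed by time $t$, together with the orders that follow them. At most $t/n$ of these segments are well formed. Let $D$ count the draws of *ready* after mode *wait*, and let $Q$ count slips. Then $ED\le pt/n$ and $EQ\le\rho t$.

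Split each run of segments in mode *ready* after every request. Each piece begins with a slip or follows one of the $D$ draws. So there are at most $D+Q$ requests.

Each maximal run of segments that have stages begins with a slip or follows a request. There are thus at most $D+2Q$ such runs, and by (6) each has at most $L$ segments. Consequently there are at most $(L+1)(D+2Q)$ *test* orders and at most $D+2Q$ segments at stage $L$. By Lemma 6, the number $P$ of passes satisfies $EP\le2^{-r}E(D+2Q)$.

Let $B$ count the segments in mode *pay*, and split each run of them after every exit. Each piece begins with a slip or follows a pass, so there are at most $P+Q$ exits. The expected number of exits is $(p/K)EB$. Hence $EB\le(K/p)E(P+Q)$. The number of *pay* orders is at most $B+P$.

Each order accounts for at most $n$ rounds of $N_t$, so
$$\frac{EN_t}{t}\le(L+2)(p+2n\rho)+K2^{-r}\Big(1+\frac{2n\rho}{p}\Big)+\frac{Kn\rho}{p}.$$
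Here $Lp=1/m$, and $n\rho/p=nmL\rho=o(1)$ by (5). ∎

*Proof of Theorem 3(b).* Fix the agent's strategy and let $T=\lfloor\exp(\theta^k)\rfloor$. Against $F_\emptyset$ the record does not depend on $w$, and each completed segment opens the lock for at most one password. So for some $w$ the lock is opened by time $T$ with probability at most $T2^{1-L}$, which is $o(1)$ by (4). By Lemmas 7 and 8, against this $F_w$ we have $EN_t/t\le K2^{-r}+o(1)$ for all $t\le T$.

The data field comes first in every segment. So the mode, secret, key and tail fields occupy at most $\kappa t$ of the first $t$ rounds, however the agent places its cuts. In every round outside these fields that is not counted by $N_t$, the opponent trembles around $y^\circ$. The agent's expected average payoff is therefore at most
$$v+\beta\lambda+\kappa+K2^{-r}+o(1)\le v+\epsilon$$
for large $k$. Lemma 5 gives $g(F_w)\ge\bar R-\epsilon$. ∎

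## 6 Discussion

Let $T^*(k,\lambda)$ be the least training period with which any algorithm achieves Targeted Optimality against $\mathcal M(k,\lambda)$, for given $\epsilon$ and $\delta$.

**Corollary 1** *Fix a nontrivial game, its signals, and sufficiently small $\epsilon,\delta>0$.*

1. *If every action of the agent is revealing, then $\ln T^*(k,\lambda)=\Theta(k)$ for each sufficiently small fixed $\lambda$.*
2. *If the agent's payoffs are identifiable but some action is not revealing, then*
$$\lim_{\lambda\to0}\liminf_{k\to\infty}\frac{\ln\ln T^*(k,\lambda)}{k}=\lim_{\lambda\to0}\limsup_{k\to\infty}\frac{\ln\ln T^*(k,\lambda)}{k}=\ln|A|.$$
3. *If the agent's payoffs are not identifiable, then $T^*(k,\lambda)=\infty$ for all sufficiently small $\lambda$ and large $k$.*

*For opponents that react only to the agent's actions, $\ln T^*(k,1)=\Theta(k)$ in cases 1 and 2, and $T^*(k,1)=\infty$ for large $k$ in case 3.*

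*Proof.* Theorem 1 gives the upper bounds. In particular, part (b) gives $\ln T^*=O(k|A|^k)$ for fixed $\lambda$.

Targeted Optimality implies an expected average payoff of at least $g(F)-\epsilon-\delta$ after training. The classes with $\lambda<1$ grow as $\lambda$ decreases, and all classes grow with $k$. The lower bounds now follow from Theorem 2 when $\epsilon+\delta<\epsilon_0$, and from Theorem 3, applied with accuracy $(\bar R-v)/5$, when $\epsilon,\delta\le(\bar R-v)/5$. ∎

Auditor attains these growth rates while also satisfying Safety and, when both players' payoffs are identifiable, Compatibility. At this scale the two additional criteria cost nothing.

The classification differs from the one for ordinary partial monitoring, where seeing one's own payoff always permits regret of order $\sqrt t$. Here an agent in a nontrivial game that sees only its exact payoff falls in case 1 if no row of its payoff matrix has a repeated entry, and in case 2 otherwise. One non-revealing action is enough, even if it is strictly dominated and all the other actions show the opponent's move perfectly. The difficulty also does not come from a demanding benchmark, since the strategy in Lemma 5 is a periodic sequence that ignores its signals.

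Our results do not improve the polynomial rates of algorithms designed for perfect monitoring. We have made no attempt to optimize the constant $c$ in Theorem 1.

## 7 Conclusions and Future Work

We have removed the assumption of observed actions from the theorem of [Powers and Shoham, 2005b]. In nontrivial games, identifiable payoffs are necessary and sufficient for learning a best response to all of its target classes. One rank condition then decides whether the training period is singly or doubly exponential in the opponent's memory. Four limitations remain:

1. Fixed Trembles: The base $|A|$ in Corollary 1 is a limit as $\lambda\to0$. We do not determine the base for a fixed $\lambda$.
2. Accuracy: The bound in Theorem 1(b) is polynomial in $1/\epsilon$, but its degree depends on $k$.
3. Computation: We bound the number of rounds of play. Constructing the offers involves POMDP planning, for which we give no efficient method.
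4. Known Signals: Auditor uses the payoffs and signal distributions of both players.

## References

[Arora, 2026] Raman Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.

[Arora *et al.*, 2012] Raman Arora, Ofer Dekel, and Ambuj Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

[Azar *et al.*, 2013] Mohammad Gheshlaghi Azar, Alessandro Lazaric, and Emma Brunskill. Regret bounds for reinforcement learning with policy advice. In *ECML PKDD*, 2013.

[Azuma, 1967] Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.

[Bartók *et al.*, 2014] Gábor Bartók, Dean Foster, Dávid Pál, Alexander Rakhlin, and Csaba Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39, 2014.

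[Bowling and Veloso, 2002] Michael Bowling and Manuela Veloso. Multiagent learning using a variable learning rate. *Artificial Intelligence*, 136, 2002.

[Chakraborty and Stone, 2014] Doran Chakraborty and Peter Stone. Multiagent learning in the presence of memory-bounded agents. *Autonomous Agents and Multi-Agent Systems*, 28, 2014.

[de Bruijn, 1946] Nicolaas de Bruijn. A combinatorial problem. *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, 49, 1946.

[DiGiovanni and Tewari, 2022] Anthony DiGiovanni and Ambuj Tewari. Balancing adaptability and non-exploitability in repeated games. In *UAI*, 2022.

[Even-Dar *et al.*, 2005] Eyal Even-Dar, Sham Kakade, and Yishay Mansour. Reinforcement learning in POMDPs without resets. In *IJCAI*, 2005.

[Fudenberg *et al.*, 1994] Drew Fudenberg, David Levine, and Eric Maskin. The folk theorem with imperfect public information. *Econometrica*, 62, 1994.

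[Gilbert, 1952] Edgar Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31, 1952.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[Jin *et al.*, 2020] Chi Jin, Sham Kakade, Akshay Krishnamurthy, and Qinghua Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. In *NeurIPS*, 2020.

[Krishnamurthy *et al.*, 2016] Akshay Krishnamurthy, Alekh Agarwal, and John Langford. PAC reinforcement learning with rich observations. In *NIPS*, 2016.

[Kuhn, 1953] Harold Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

[Lattimore and Szepesvári, 2019] Tor Lattimore and Csaba Szepesvári. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. In *ALT*, 2019.

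[Lehrer, 1988] Ehud Lehrer. Repeated games with stationary bounded recall strategies. *Journal of Economic Theory*, 46, 1988.

[Liu *et al.*, 2022] Qinghua Liu, Alan Chung, Csaba Szepesvári, and Chi Jin. When is partially observable reinforcement learning not scary? In *COLT*, 2022.

[Liu *et al.*, 2026] Mingyang Liu, Asuman Ozdaglar, Tiancheng Yu, and Kaiqing Zhang. Regret minimization with adaptive opponents in repeated games. arXiv:2606.06486, 2026.

[Piccolboni and Schindelhauer, 2001] Antonio Piccolboni and Christian Schindelhauer. Discrete prediction games with arbitrary feedback and loss. In *COLT*, 2001.

[Platzman, 1980] Loren Platzman. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM Journal on Control and Optimization*, 18, 1980.

[Powers and Shoham, 2005a] Rob Powers and Yoav Shoham. New criteria and a new algorithm for learning in multi-agent systems. In *Advances in Neural Information Processing Systems 17*, 2005.

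[Powers and Shoham, 2005b] Rob Powers and Yoav Shoham. Learning against opponents with bounded memory. In *IJCAI*, 2005.

[Radner, 1985] Roy Radner. Repeated principal-agent games with discounting. *Econometrica*, 53, 1985.

[Robson, 1990] Arthur Robson. Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *Journal of Theoretical Biology*, 144, 1990.

[Rustichini, 1999] Aldo Rustichini. Minimizing regret: The general case. *Games and Economic Behavior*, 29, 1999.

[Vu *et al.*, 2006] Thuc Vu, Rob Powers, and Yoav Shoham. Learning against multiple opponents. In *AAMAS*, 2006.
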